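# Global Impacts of Monotone Models beyond the Hypercube: Shapley vs. Banzhaf

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are often ranked by their global impact, the mean absolute value of their attributions. Karczmarz, Mukherjee, Sankowski and Wygocki proved that the Shapley and Banzhaf global impacts of a monotone function coincide on the uniform Boolean hypercube. We determine what remains of this identity when features are not bits. For independent features and a model monotone in the feature considered, we show that:

- the Shapley impact lies between $1/2$ and $3/2$ times the Banzhaf impact, whatever the size of the model;
- more precisely, the ratio lies in $[1/(1+\theta),\,1+\theta/2]$, where $\theta$ is the probability that the feature takes neither its smallest nor its largest value;
- both endpoints are optimal for every distribution of the feature.

We also treat positively dependent features under the conditional set function. There the optimal lower bound on the ratio is again $1/2$ for binary features, but no positive constant works for general ones. Finally, for independent features, the impacts of all monotone features of an ensemble of $T$ trees with $L$ leaves each can be approximated within a factor of two in $O(TL+n)$ total time, where $n$ is the number of features.

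## 1 Introduction

Attribution methods explain one prediction at a time, but they are frequently used to summarize a whole model. One averages the absolute attributions over the data and sorts the features. Such a ranking is informative only if it reflects the model more than the choice of attribution method.

**Global impact.** Let $f$ be a model on features $U=\{1,\dots,n\}$, and let $X$ be a random feature vector. Write $\phi_i(x)$ and $\beta_i(x)$ for the Shapley and Banzhaf values of feature $i$ for the set function $g_x(S)=\mathbb E[f(x_S,X_{\bar S})]$. The two *global impacts* are
$$\Phi_i=\mathbb E|\phi_i(X)|,\qquad B_i=\mathbb E|\beta_i(X)|.$$
More generally, every probability distribution $w$ on coalitions defines a value and its global impact $\Omega_i^w$.

Without assumptions on $f$, the impacts can be far apart. For the product of $n$ independent fair signs, $\Phi_i=1/n$ and $B_i=2^{1-n}$.

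**Monotone models.** The model is *monotone in feature $i$* if it is nondecreasing in $x_i$ for all values of the other features, or nonincreasing for all of them. Standard boosting libraries can enforce this constraint. It is typically imposed on numerical features such as income or dosage.

### 1.1 The Hypercube Identity and the Ordering Hypothesis

Karczmarz et al. [8] hypothesized that Shapley and Banzhaf values order the features of a tree ensemble in the same way. Besides experiments, they gave one theoretical argument [8, Section 4]. If $X$ is uniform on $\{0,1\}^n$ and $f$ is monotone, then $\Omega_i^w$ does not depend on $w$.

Their proof relies on the feature being binary. The sign of each marginal contribution is then determined by $x_i$, so nothing cancels. With a third value this fails: a medium income may raise the prediction in one context and lower it in another. This leads to our question.

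> Does monotonicity keep the two global impacts close when the features are not bits, and if so, exactly how close?

To our knowledge, no comparison of the two impacts for monotone models beyond the hypercube identity has been published.

### 1.2 Banzhaf Impacts vs Shapley Impacts

**Approximate equality.** Define
$$\theta_i=\mathbb P[\operatorname{ess\,inf}X_i<X_i<\operatorname{ess\,sup}X_i],\qquad G_i=\mathbb E|f(X)-f(X^{(i)})|,$$
where $X^{(i)}$ is $X$ with coordinate $i$ replaced by an independent copy. Thus $\theta_i=0$ for a binary feature and $\theta_i=1$ for a continuous one. The quantity $G_i$ is a form of permutation importance.

**Theorem 1.** *Let the features be independent and let $f$ be monotone in feature $i$. Then $G_i/(1+\theta_i)\le\Omega_i^w\le G_i$ for every $w$. Moreover,*
$$\frac{B_i}{1+\theta_i}\le\Phi_i\le\Big(1+\frac{\theta_i}{2}\Big)B_i. \tag{1}$$
*In particular, $|\Phi_i-B_i|\le B_i/2$.*

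The model may depend on the other features arbitrarily. The case $\theta_i=0$ contains the hypercube identity.

**Optimality.** The inequalities (1) are the only constraints, even for several features at once.

**Theorem 2.** *Let $X_1,\dots,X_k$ be independent non-constant features with arbitrary distributions. Let $\varepsilon>0$, and let $a_i,b_i>0$ satisfy $b_i/(1+\theta_i)\le a_i\le(1+\theta_i/2)b_i$. There is a tree ensemble on these features and finitely many additional independent fair bits such that:*

- *it is nondecreasing in every feature;*
- *$B_i=b_i$ and $|\Phi_i-a_i|\le\varepsilon$ for $i\le k$;*
- *both global impacts of every additional bit are at most $\varepsilon$.*

These two theorems settle the ordering hypothesis for global impacts of monotone models with independent features. If one method rates a feature more than **three** times as high as another feature, the other method orders the pair in the same way. For continuous features, three is optimal. Without a gap, any two orderings of the top $k$ features can occur together, even when these features are uniform on $\{0,1,2\}$.

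**Finite datasets.** The authors of [8] suggest that their identity should survive on datasets that are close to uniform. For tree ensembles, closeness on small sets of features is enough.

**Theorem 3.** *Let $f$ be a sum of trees of depth at most $D$, each nondecreasing in feature $i$. Let $X\sim\mu$, let $\nu$ be a product distribution, and let $0\le\varepsilon\le1$. Suppose that the marginals satisfy $(1-\varepsilon)\nu_A\le\mu_A\le(1+\varepsilon)\nu_A$ for every set $A$ of at most $2D$ features. Then, with $\theta_i$ and $G_i$ computed under $\nu$, every $w$ satisfies*
$$\Big(\frac1{1+\theta_i}-3\varepsilon\Big)G_i\le\Omega_i^w\le(1+3\varepsilon)G_i.$$

As a consequence, the hypercube identity holds up to a factor $1\pm O(\varepsilon)$ on a random dataset of only $O(4^DD\varepsilon^{-2}\log n)$ points. This remains true if the ensemble is trained on that dataset.

**Positive dependence.** For strongly dependent features, no constant bounds hold for $g_x$ (Section 6.1). The conditional set function $\mathbb E[f(X)\mid X_S=x_S]$ behaves differently. Call a finite-valued $X\sim\mu$ *positively dependent* if
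$$\mu(x\vee x')\,\mu(x\wedge x')\ge\mu(x)\,\mu(x')\quad\text{for all }x,x',$$
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. This is the FKG, or MTP$_2$, condition.

**Theorem 4.** *Consider the conditional set function, positively dependent features, and models nondecreasing in every feature.*

1. *If $X_i$ takes $k\ge2$ values, then $\Phi_i\ge B_i/(2k-2)$.*
2. *On $\{0,1\}^n$, the resulting constant $1/2$ is optimal as $n$ varies, and $\Phi_i/B_i$ is unbounded above.*
3. *If $k$ is unrestricted, then $\Phi_i/B_i$ can be arbitrarily close to $0$.*

The table lists the infimum and supremum of $\Phi_i/B_i$ for nondecreasing models.

| | binary feature | arbitrary feature |
|---|---|---|
| independent features | $1$ and $1$ | $1/2$ and $3/2$ |
| positive dependence, conditional set function | $1/2$ and $\infty$ | $0$ and $\infty$ |

**Computational efficiency.** Global impacts are normally obtained by explaining every data point. For monotone features, one traversal of the ensemble already determines them within a factor of two.

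**Theorem 5.** *Let the features be independent, and suppose that $\mathbb P[X_j<a]$ is given for every split $x_j<a$ of the ensemble. The numbers $G_i$, for all features in which the ensemble is monotone, can be computed with $O(TL+n)$ arithmetic operations in total.*

## 2 Preliminaries

Models are bounded and measurable, and features are non-constant. We write $[\cdot]$ for an indicator and $\|u\|=\mathbb E|u|$. Replacing $f$ by $-f$ preserves all impacts, so we take "monotone in $i$" to mean nondecreasing.

**Trees.** An ensemble is a sum of $T$ binary trees, each with at most $L$ leaves and depth at most $D$. Inner nodes test conditions $x_j<a$, and a leaf $l$ stores a value $f(l)$. Every function of finitely many such tests is computed by a tree.

**Set functions and values.** We use the marginal set function $g_x$ unless we specify the conditional one. The two coincide for independent features. In that case they also coincide with the path-dependent set function of TreeSHAP, provided that the coverages are exact [8, 12].

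Fix a feature $i$. For $S\subseteq U\setminus\{i\}$, put $\Delta_S(x)=g_x(S\cup\{i\})-g_x(S)$. For a probability distribution $w$ on these sets, put
$$\omega^w=\sum_S w(S)\Delta_S,\qquad \Omega_i^w=\|\omega^w\|.$$
Let $S_t$ contain each feature other than $i$ independently with probability $t$, and let $\omega_t$ be the average of $\Delta_{S_t}$ over $S_t$. By the definition of the Banzhaf value and Owen's formula [14],
$$\beta_i=\omega_{1/2},\qquad \phi_i=\int_0^1\omega_t\,dt. \tag{2}$$
The function $\omega_t$ is linear in the model. It does not change when we add independent features that the model ignores.

## 3 Sharp Bounds: Outline

The hypercube identity already fails at depth three. Let $X_1$ be uniform on $\{0,1,2\}$, let $X_2,X_3$ be fair signs, all independent, and let
$$f=[x_1\ge1]+4\,[x_1=2,\ x_2=x_3=1].$$
For feature 1 we have $\omega_t=([x_1\ge1]-\frac23)+z\,([x_1=2]-\frac13)$, where $z=(1+tx_2)(1+tx_3)$. For any $z\ge0$, the absolute value of this expression has mean $(3+3z+|1-z|)/9$ over $x_1$. It follows that $B_1=53/72$ and $\Phi_1=20/27$.

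In general, an attribution is a mixture of centered monotone functions of $x_i$, with weights that depend on the other features. The impact is largest when these functions are kept apart and smallest when they are fully mixed. Monotonicity limits the loss from mixing to a factor $1+\theta_i$.

To reach the extremes, we use two differences between the formulas in (2). First, the Banzhaf value sees the other features at one known noise level. It can therefore separate two signals of almost equal strength, which the Shapley integral blurs together. Second, some signals are visible only for $t>1/2$. The Banzhaf value misses them, while half of the Shapley integral detects them.

Dependence allows one more effect. A random half of the features may predict $X_i$ poorly, although the average of these predictions over all halves is accurate. Combined with the first construction, this makes the ratio tend to zero.

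## 4 Monotone Functions on Product Spaces

In this section we prove Theorem 1, so the features are independent. Let $\mathbb E_j$ be the operator that averages over coordinate $j$. Put
$$h=f-\mathbb E_if,\qquad H_i=\|h\|,\qquad M_i=\|\Delta_\emptyset\|.$$
By independence, $\Delta_S=\mathbb E[h\mid X_{S\cup\{i\}}]$. The first lemma does not need monotonicity.

**Lemma 1.** *For every $w$ we have $M_i\le\Omega_i^w\le H_i\le G_i$. Moreover, $\Phi_i\le(B_i+H_i)/2$.*

*Proof.* The first three inequalities follow from Jensen's inequality, applied respectively to
$$\Delta_\emptyset=\mathbb E[\omega^w\mid X_i],\qquad \Delta_S=\mathbb E[h\mid X_{S\cup\{i\}}],\qquad h(X)=\mathbb E[f(X)-f(X^{(i)})\mid X].$$
Let $N_t=\prod_{j\ne i}(t\,\mathrm{Id}+(1-t)\mathbb E_j)$, so that $\omega_t=N_th$. The $\mathbb E_j$ are commuting projections that do not increase the norm. Hence $N_sN_t=N_{st}$, and $N_t$ does not increase the norm. For $t\le1/2$ this gives $\|\omega_t\|=\|N_{2t}\beta_i\|\le B_i$. For $t>1/2$ we use $\|\omega_t\|\le H_i$. Integrating over $t$ proves the last claim. ∎

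Let $p$ and $q$ be the probabilities that $X_i$ equals its essential infimum and its essential supremum. Then $\theta_i=1-p-q$. Define
$$r(u)=\mathbb P[X_i<u]-\mathbb P[X_i>u],\qquad \psi(u)=\frac{2r(u)-p+q}{1+\theta_i}.$$

**Lemma 2.** *Almost surely $|\psi(X_i)|\le1$. If $f$ is nondecreasing in feature $i$, then for every $S$,*
$$G_i=2\,\mathbb E[f(X)\,r(X_i)]=(1+\theta_i)\,\mathbb E[\Delta_S\,\psi(X_i)].$$

*Proof.* Almost surely $p-1\le r(X_i)\le1-q$, which gives the first claim.

Let $X_i'$ be the resampled coordinate of $X^{(i)}$. By monotonicity,
$$G_i=\mathbb E\big[(f(X)-f(X^{(i)}))\operatorname{sgn}(X_i-X_i')\big].$$
Exchanging $X_i$ and $X_i'$ shows that both terms contribute $\mathbb E[f(X)r(X_i)]$.

Since $r(X_i)$ has mean zero and is independent of $\mathbb E_if$, we may replace $f$ by $h$. Since $\mathbb Eh=0$, we may then replace $2r$ by $(1+\theta_i)\psi$. Conditioning on $X_{S\cup\{i\}}$ replaces $h$ by $\Delta_S$. ∎

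*Proof of Theorem 1.* Lemma 2 with $S=\emptyset$ gives $G_i\le(1+\theta_i)M_i$. Together with Lemma 1,
$$\frac{G_i}{1+\theta_i}\le M_i\le\Omega_i^w\le H_i\le G_i.$$
In particular, $B_i\le(1+\theta_i)\Phi_i$ and $H_i\le(1+\theta_i)B_i$. Substituting the latter into $\Phi_i\le(B_i+H_i)/2$ completes the proof of (1). ∎

The argument tolerates violations of monotonicity. Suppose that a share $\eta<1/2$ of $G_i$ comes from pairs on which $f$ decreases as $x_i$ increases. Lemma 2 then holds with $(1-2\eta)G_i$ on the left. We obtain $B_i/\kappa\le\Phi_i\le(1+\kappa)B_i/2$ with $\kappa=(1+\theta_i)/(1-2\eta)$.

## 5 Extremal Tree Ensembles

In this section we prove Theorem 2. The additional features $Y$ are independent fair signs, independent of $X$. For $y\in\{-1,1\}^m$ and $0\le s\le1$, let
$$\pi_s(y)=\prod_{j=1}^m(1+sy_j).$$
This function is nonnegative and nondecreasing. It is the density, relative to the uniform distribution, of independent signs with mean $s$.

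**Observation 1.** *For integrable $u_1,\dots,u_K$ and disjoint events $A_1,\dots,A_K$,*
$$\Big\|\sum_ku_k\Big\|\ge\sum_k\big(\|u_k\|-2\|u_k\mathbf 1_{A_k^c}\|\big).$$

To see this, integrate $|\sum_lu_l|\ge|u_k|-\sum_{l\ne k}|u_l|$ over $A_k$ and sum over $k$.

### 5.1 Signals That Only the Banzhaf Value Separates

We allow dependent features in the next lemma because Section 6 uses it again.

**Lemma 3.** *Let $X$ have any distribution, and use the conditional set function. Let $f_1,\dots,f_K$ be models, and let $\omega_{k,t}$ be the function $\omega_t$ of $f_k$. For every $0<\delta\le1$ there are $m$ and $s_1,\dots,s_K\in(0,\delta]$ such that the model $F(x,y)=\sum_kf_k(x)\pi_{s_k}(y)$ satisfies*
$$B_i\ge\sum_k\|\omega_{k,1/2}\|-\delta,\qquad \Phi_i\le\int_0^1\Big\|\sum_k\omega_{k,t}\Big\|\,dt+\delta.$$

*Proof.* Revealing each sign with probability $t$, and averaging it out otherwise, turns $\pi_s$ into $\pi_{st}$. As $Y$ is independent of $X$, the function $\omega_t$ of $F$ is $\sum_k\omega_{k,t}\,\pi_{s_kt}$.

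Take $s_k=\delta c_k$ with distinct $c_k\in(0,1]$. Substituting $u=c_kt$ in the $k$-th term of (2) gives
$$\phi_i=\int_0^1\Big(\sum_k\tilde\omega_{k,u}\Big)\pi_{\delta u}\,du,\qquad \tilde\omega_{k,u}=\frac{[u\le c_k]}{c_k}\,\omega_{k,u/c_k}.$$
Hence $\Phi_i\le\int_0^1\|\sum_k\tilde\omega_{k,u}\|\,du$, and this bound does not depend on $m$. Each $\omega_{k,t}$ is a polynomial in $t$ with bounded coefficients. So the bound tends to $\int_0^1\|\sum_k\omega_{k,u}\|\,du$ as all $c_k\to1$. Fix distinct $c_k$ close enough to $1$.

Now let $m\to\infty$ in $\beta_i=\sum_k\omega_{k,1/2}\,\pi_{s_k/2}$. Choose disjoint neighborhoods of the numbers $s_k/2$. Let $A_k$ be the event that the average of the $m$ signs lies in the $k$-th neighborhood. By the law of large numbers, $\mathbb E[\pi_{s_k/2}\mathbf 1_{A_k^c}]\to0$. Observation 1 gives the bound on $B_i$ for large $m$. ∎

### 5.2 Signals That Only the Shapley Value Detects

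**Lemma 4.** *Let $f_1,\dots,f_K$ be bounded functions of $x_i$, and let $h_k=f_k-\mathbb Ef_k$. For every $\delta>0$ there are nonnegative nondecreasing functions $\sigma_k(y)$ of mean one such that the model $F=\sum_kf_k(x_i)\sigma_k(y)$ satisfies*
$$B_i\le\Big\|\sum_kh_k\Big\|+\delta,\qquad \Phi_i\ge\frac12\Big\|\sum_kh_k\Big\|+\frac12\sum_k\|h_k\|-\delta.$$
*Moreover, $\|F-\mathbb E_jF\|\le\delta$ for every added sign $j$.*

*Proof.* The function $I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)$ is strictly increasing on $[0,1)$. Fix $1/2<\tau<\tau'<1$, and put $R=\lceil e^{mI(\tau)}\rceil$. Take $KR$ disjoint blocks $y^{k,b}$ of $m$ signs each, and define
$$\sigma_{k,t}=\frac1R\sum_{b=1}^R\pi_t(y^{k,b}),\qquad \sigma_k=\sigma_{k,1}.$$
Then $\omega_t=\sum_kh_k\sigma_{k,t}$. All limits below are for $m\to\infty$. A sign $j$ in group $k$ satisfies $\|F-\mathbb E_jF\|=\|f_k\|/R\to0$.

*Below the threshold.* We claim that $\|\sigma_{k,t}-1\|\to0$ for $t<\tau$. This is the soft covering argument of [6, 19].

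Choose $c$ with $I(t)<c<I(\tau)$, and let $\pi'=\pi_t\cdot[\pi_t\le e^{mc}]$. Under the density $\pi_t$, the variable $\ln\pi_t$ is a sum of $m$ i.i.d. terms with mean $I(t)$. Therefore $\mathbb E[\pi_t-\pi']\to0$. Also $\operatorname{Var}\pi'\le e^{mc}$. The blocks are independent, so
$$\|\sigma_{k,t}-1\|\le2\,\mathbb E[\pi_t-\pi']+\sqrt{e^{mc}/R}\longrightarrow0.$$
Taking $t=1/2$ gives $B_i\to\|\sum_kh_k\|$.

*Above the threshold.* Let $\mathcal E_k$ be the event that some block of group $k$ has average at least $\tau'$. By the Chernoff bound, $\mathbb P[\mathcal E_k]\le Re^{-mI(\tau')}\to0$. For $t>\tau'$, a block drawn from $\pi_t$ has average at least $\tau'$ with probability tending to one. Hence $\mathbb E[\sigma_{k,t}\mathbf 1_{\mathcal E_k^c}]\to0$.

Let $A_0$ be the event that no $\mathcal E_k$ occurs. Let $A_k$ be the event that $\mathcal E_k$ is the only one that occurs. Put $\lambda_k=\int_{\tau'}^1\sigma_{k,t}\,dt$, which is nonnegative with mean $1-\tau'$. Then $\mathbb P[A_0]\to1$. By dominated convergence and the independence of the groups, $\mathbb E[\lambda_k\mathbf 1_{A_k^c}]\to0$.

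*Combining the ranges.* Splitting the integral in (2) at $\tau$ and $\tau'$ gives
$$\Big\|\phi_i-\tau\sum_kh_k-\sum_kh_k\lambda_k\Big\|\le(\tau'-\tau)\sum_k\|h_k\|+o(1).$$
Observation 1, with the events $A_0,\dots,A_K$, now yields
$$\liminf\Phi_i\ge\tau\Big\|\sum_kh_k\Big\|+(1+\tau-2\tau')\sum_k\|h_k\|.$$
It remains to take $\tau,\tau'$ close to $1/2$, and then $m$ large. ∎

### 5.3 Handling Multiple Features

*Proof of Theorem 2.* First fix one feature $i$. Choose thresholds $\alpha<\alpha'$ strictly between its essential infimum and supremum. Let $p'=\mathbb P[X_i<\alpha]$ and $q'=\mathbb P[X_i\ge\alpha']$, both positive. Put
$$f_1=[x_i\ge\alpha]/p',\qquad f_2=[x_i\ge\alpha']/q'.$$
Their centered versions are $h_1=1-[x_i<\alpha]/p'$ and $h_2=[x_i\ge\alpha']/q'-1$. Thus
$$\|h_1+h_2\|=2,\qquad \|h_1\|+\|h_2\|=2\kappa,\qquad\text{where }\kappa=2-p'-q'.$$
As the thresholds approach the two ends of the range, $\kappa\to1+\theta_i$.

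Here $\omega_{1,t}=h_1$ and $\omega_{2,t}=h_2$ for all $t$. Lemmas 3 and 4 give two models:

- $F^-$, with $\Phi_i\le2+\delta$ and $B_i\ge2\kappa-\delta$;
- $F^+$, with $B_i\le2+\delta$ and $\Phi_i\ge1+\kappa-\delta$.

Both are tree ensembles that are nondecreasing in all features. Their ratios $\Phi_i/B_i$ can be made arbitrarily close to the two endpoints in (1).

An added sign $j$ satisfies $\|F^--\mathbb E_jF^-\|\le\delta(\|f_1\|+\|f_2\|)$ and $\|F^+-\mathbb E_jF^+\|\le\delta$. By Lemma 1, its impacts in any convex combination of $F^-$ and $F^+$ tend to zero with $\delta$, once the thresholds are fixed.

Every such combination has $\Delta_\emptyset=h_1+h_2$, and hence $B_i\ge2$. So the ratio varies continuously along the segment from $F^-$ to $F^+$. Choose the thresholds, then $\delta$, and then a combination whose ratio is within $\varepsilon/b_i$ of $a_i/b_i$. Multiply it by $b_i/B_i\le b_i/2$. For small $\delta$, this meets all requirements for feature $i$.

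Finally, add the $k$ resulting models, using disjoint sets of signs. Each feature occurs in only one summand, so its attributions are unchanged. ∎

## 6 Dependent Features

### 6.1 The Marginal Set Function

*Proof of Theorem 3.* For $S\subseteq U\setminus\{i\}$, let
$$d_S(x,x')=f\big(x_{S\cup\{i\}},x'_{\bar S\setminus\{i\}}\big)-f\big(x_S,x'_{\bar S}\big).$$
Then $\Delta_S(x)$ is the mean of $d_S(x,X')$ over $X'\sim\mu$. Define $\psi$ from $\nu$ as in Section 4. The bound $|\psi(X_i)|\le1$ also holds $\mu$-almost surely, so
$$\sum_Sw(S)\,\mathbb E_{\mu\otimes\mu}[\psi(X_i)\,d_S]\le\Omega_i^w\le\sum_Sw(S)\,\mathbb E_{\mu\otimes\mu}|d_S|.$$
Under $\nu\otimes\nu$, the two expectations equal $G_i/(1+\theta_i)$ and $G_i$, by Lemma 2 and the definition of $G_i$. It suffices to show that changing the measure alters each by at most $3\varepsilon G_i$.

Write $d_S=\sum_ed_{S,e}$, where $e=(l,l')$ ranges over pairs of distinct leaves of a common tree. The term $d_{S,e}$ is $f(l)-f(l')$ if the two arguments of $f$ reach $l$ and $l'$ respectively, and zero otherwise.

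Each tree is nondecreasing in $x_i$, so all nonzero terms have the sign of $x_i-x_i'$. Hence $|d_S|=\sum_e|d_{S,e}|$.

A term that is not identically zero involves at most $2D$ features, including $i$. On these features, the density of $\mu\otimes\mu$ relative to $\nu\otimes\nu$ is within $3\varepsilon$ of one. So the expectations of $\psi(X_i)d_{S,e}$ and $|d_{S,e}|$ change by at most $3\varepsilon\,\mathbb E_{\nu\otimes\nu}|d_{S,e}|$. Summing over $e$ finishes the proof. ∎

Now let $\mu$ be the empirical distribution of $N$ independent uniform points of $\{0,1\}^n$. At most $(2n+1)^{2D}$ subcubes are relevant, and each has probability at least $4^{-D}$. By the Chernoff bound, the hypothesis of Theorem 3 fails with probability at most $2(2n+1)^{2D}\exp(-\varepsilon^2N4^{-D}/3)$. This gives the dataset size stated in the introduction.

Some restriction on dependence is necessary. Let $X_i\in\{0,1\}$ be a fair bit, and let the other $m$ features all equal a second, independent fair bit. Write $s$ for the sum of these $m$ features. For $0<k<m$, the model $f=x_i[s=k]+s$ is nondecreasing in all features.

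Here $\Delta_S=\frac12(x_i-\frac12)[|S|=k]$ when the common bit is one. When it is zero, the same holds with $m-k$ in place of $k$. Therefore
$$\Phi_i=\frac1{4(m+1)},\qquad B_i=\frac14\binom mk2^{-m}.$$
The ratio tends to infinity for $k=1$, and to zero for $k=\lfloor m/2\rfloor$.

### 6.2 The Conditional Set Function

In the rest of this section we prove Theorem 4. The FKG inequality [3] states that nondecreasing functions of a positively dependent vector have nonnegative covariance.

Conditioning on a product set preserves positive dependence. In particular, we may condition on $X_S=x_S$ and on $X_j$ taking one of two given values. The FKG inequality then shows that $\mathbb E[f\mid X_S=x_S,\,X_j=u]$ is nondecreasing in $u$ whenever $f$ is nondecreasing.

*Proof of Theorem 4, parts 1 and 2.* Redefine $\psi$ to map the $k$ values of $X_i$, in order, to equally spaced points from $-1$ to $1$. Put
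$$c(S)=\mathbb E[\Delta_S\,\psi(X_i)]=\mathbb E\operatorname{Cov}\big(f,\psi(X_i)\mid X_S\big).$$

Given $X_S$, the function $\Delta_S$ is nondecreasing in $X_i$ and has mean zero. So all tail sums $\mathbb E[\Delta_S\,[X_i>u]\mid X_S]$ are nonnegative, and one of them equals $\frac12\mathbb E[|\Delta_S|\mid X_S]$. Each step of $\psi$ has height $2/(k-1)$. It follows that
$$c(S)\ge\|\Delta_S\|/(k-1).$$

For $j\notin S\cup\{i\}$, the law of total covariance gives
$$c(S)-c(S\cup\{j\})=\mathbb E\operatorname{Cov}\big(\mathbb E[f\mid X_{S\cup\{j\}}],\ \mathbb E[\psi(X_i)\mid X_{S\cup\{j\}}]\ \big|\ X_S\big).$$
Given $X_S$, both arguments are nondecreasing functions of $X_j$, so the difference is nonnegative. Thus $\mathbb E\,c(S_t)$ is nonnegative and nonincreasing in $t$. This proves part 1:
$$\Phi_i\ge\mathbb E[\phi_i\,\psi(X_i)]=\int_0^1\mathbb E\,c(S_t)\,dt\ge\frac12\,\mathbb E\,c(S_{1/2})\ge\frac{B_i}{2(k-1)}.$$

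For part 2, note that when $k=2$ every $\Delta_S$ has the sign of $\psi(X_i)$. Hence $\Omega_i^w=\sum_Sw(S)c(S)$.

Fix $0<\tau<1$, and let $\mathbf 1$ be the all-ones point of $\{0,1\}^n$. Take $f=[x=\mathbf 1]$, and take $\mu$ proportional to $1+2^{(1-\tau)n}f$. This distribution is positively dependent because $f$ is supermodular. We have
$$c(S)=2\mu(\mathbf 1)\,\mathbb P[X_i=0\mid X_S=\mathbf 1_S]=\frac{\mu(\mathbf 1)}{1+2^{|S|-\tau n}}.$$
As $n\to\infty$, the quantity $\mathbb E\,c(S_t)/\mu(\mathbf 1)$ tends to $1$ for $t<\tau$ and to $0$ for $t>\tau$. So $\Phi_i/B_i\to\tau$ if $\tau>1/2$, and $\Phi_i/B_i\to\infty$ if $\tau<1/2$. ∎

Part 3 rests on the following lemma, which we prove afterwards. In it, $V$ is feature $i$, the vector $Z$ holds the other features, and $\mathbb E_{S_t}$ averages over the coalition only.

**Lemma 5.** *For every $\varepsilon>0$ there are a finite-valued, positively dependent vector $(V,Z)$ and a nondecreasing function $\gamma$ such that*
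$$\mathbb E_{S_{1/2}}\big\|\gamma(V)-\mathbb E[\gamma(V)\mid Z_{S_{1/2}}]\big\|\ge\frac12,\qquad \int_0^1\big\|\gamma(V)-\mathbb E_{S_t}\mathbb E[\gamma(V)\mid Z_{S_t}]\big\|\,dt\le\varepsilon.$$

*Proof of Theorem 4, part 3.* On the range of $V$, write $\gamma$ as a constant plus $\sum_kf_k$, where each $f_k$ is a nonnegative multiple of an indicator $[v>v_k]$.

For the model $f_k$ we have $\Delta_S=f_k(V)-\mathbb E[f_k(V)\mid Z_S]$. This is nonnegative when $V>v_k$ and nonpositive otherwise, whatever $S$ is. By the triangle inequality and Lemma 5,
$$\sum_k\|\omega_{k,1/2}\|=\mathbb E_{S_{1/2}}\sum_k\big\|f_k(V)-\mathbb E[f_k(V)\mid Z_{S_{1/2}}]\big\|\ge\frac12.$$
The second inequality of Lemma 5 says exactly that $\int_0^1\|\sum_k\omega_{k,t}\|\,dt\le\varepsilon$.

Lemma 3 now gives a nondecreasing model with $B_i\ge\frac12-\varepsilon$ and $\Phi_i\le2\varepsilon$. Adding its independent signs preserves positive dependence. ∎

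### 6.3 Averaging Inaccurate Predictions

We first prove Lemma 5 in a Poisson model, and then implement that model with bits.

Given $V>0$, let $C\sim\operatorname{Poi}(V)$. For $0<\tau\le1$, let $C_\tau\sim\operatorname{Bin}(C,\tau)$ given $(V,C)$. For a bounded function $\gamma$, define $\hat\gamma_\tau(c)=\mathbb E[\gamma(V)\mid C_\tau=c]$ and
$$a(\tau)=\big\|\gamma(V)-\mathbb E[\hat\gamma_\tau(C_\tau)\mid C]\big\|,\qquad b(\tau)=\big\|\gamma(V)-\hat\gamma_\tau(C_\tau)\big\|.$$

**Lemma 6.** *Let $0<\delta\le1$, and let $m$ be an integer with $2^{-m}\le\delta^2/16$. There are a finite-valued $V>0$ and a nondecreasing $\gamma$ with $b(2^{-m})>1/2$ and $\int_0^1a(t^m)\,dt<3\delta$.*

*Proof.* Let $A\to\infty$ and put $\lambda=\delta/\sqrt A$. For now, take $V$ exponential with rate $\lambda$. Define
$$\gamma(v)=\frac{e^{\lambda\min(v,A)}}{\lambda A},\qquad \gamma_0(v)=\gamma(v)\,[v\le A].$$
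We have $\|\gamma-\gamma_0\|=1/(\lambda A)\to0$. So we may compute $a$ and $b$ for $\gamma_0$, with an error $o(1)$. The function $\gamma_0$ has mean one. Weighting by it gives $V$ the law of $AW$, where $W$ is uniform on $[0,1]$.

Fix $\tau$, and let $Q(c)=\mathbb P[\operatorname{Poi}(\tau A)>c]$. Direct integration gives
$$\mathbb P[C_\tau=c]=\frac{\lambda\tau^c}{(\lambda+\tau)^{c+1}},\qquad \mathbb E\big[\gamma_0(V)\,[C_\tau=c]\big]=\frac{Q(c)}{\tau A}.$$
The posterior mean of $\gamma_0$ is therefore
$$\hat J=\frac{(1+\lambda/\tau)^{C_\tau+1}\,Q(C_\tau)}{\lambda A}.$$
We compare it with
$$J=\gamma_0(V)\,e^{-\lambda V}(1+\lambda/\tau)^{C_\tau}.$$
The factor after $\gamma_0(V)$ is the likelihood ratio of $\operatorname{Poi}((\tau+\lambda)V)$ to $\operatorname{Poi}(\tau V)$. Both $J$ and $\hat J$ have mean one, and $\hat J\ge J\,Q(C_\tau)$. Hence
$$\|J-\hat J\|\le2\,\mathbb E[J(1-Q(C_\tau))]=2\,\mathbb P\big[\operatorname{Poi}(\tau A)\le\operatorname{Poi}((\tau+\lambda)AW)\big]\longrightarrow0.$$
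The two Poisson variables here are independent, and the limit follows from the law of large numbers.

Next, $\mathbb E[J\mid V,C]=\gamma_0(V)e^{-\lambda V}(1+\lambda)^C$, and $\mathbb E[\hat J\mid V,C]=\mathbb E[\hat J\mid C]$. Write $\operatorname{dist}(u,u')$ for the $\ell_1$ distance between $\operatorname{Poi}(u)$ and $\operatorname{Poi}(u')$. We obtain
$$a(\tau)=\mathbb E\operatorname{dist}\big(AW,(1+\lambda)AW\big)+o(1),\qquad b(\tau)=\mathbb E\operatorname{dist}\big(\tau AW,(\tau+\lambda)AW\big)+o(1).$$
The Hellinger affinity and the $\chi^2$ divergence of two Poisson laws give
$$2-2e^{-(\sqrt{u'}-\sqrt u)^2/2}\le\operatorname{dist}(u,u')\le\big(e^{(u'-u)^2/u}-1\big)^{1/2}.$$
Since $\lambda^2A=\delta^2$, it follows that
$$\limsup a(\tau)\le(e^{\delta^2}-1)^{1/2}\le2\delta,\qquad \liminf b(\tau)\ge2-2\,\mathbb E\,e^{-\delta^2W/(8\tau)}\ge2-\frac{16\tau}{\delta^2}.$$
In particular, $\liminf b(2^{-m})\ge1$. Since $a\le2\|\gamma\|$ is uniformly bounded, Fatou's lemma gives $\limsup\int_0^1a(t^m)\,dt\le2\delta$. Fix $A$ large enough for both claimed strict inequalities.

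Finally, approximate $V$ pointwise by positive finite-valued variables. The function $\gamma$ and the Poisson probabilities are bounded and continuous in $v$, so each $\hat\gamma_\tau(c)$ converges. By dominated convergence, so do $b(2^{-m})$ and $\int_0^1a(t^m)\,dt$. ∎

*Proof of Lemma 5.* Take $m$, $V$ and $\gamma$ from Lemma 6, with $3\delta\le\varepsilon$. Let $R\to\infty$ and put $\rho=R^{-1/(m-1/2)}$, so that
$$R\rho^m\to0,\qquad R\rho^{m-1}\to\infty.$$
The vector $Z$ consists of $R$ blocks of $m$ bits in $\{0,1\}$. Given $V=v$, the blocks are independent. Each is set to all ones with probability $v/R$, and otherwise consists of independent Bernoulli$(\rho)$ bits.

*Positive dependence.* The logarithm of the joint probability is the sum of a function of $v$, a linear function of $z$, and
$$\sum_{\text{blocks}}\ \ln\Big(1+\frac{v}{(R-v)\rho^m}\Big)\prod_{j\in\text{block}}z_j.$$
A product of nonnegative nondecreasing functions of distinct variables is supermodular. Hence $(V,Z)$ is positively dependent.

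*The counts.* Fix $0<t\le1$, and put $\tau=t^m$ and $S=S_t$. Let $R_S$ count the blocks contained in $S$. Let $C'$ count the all-ones blocks, and let $C'_\tau$ count those contained in $S$.

Given $V=v$, we have $C'\sim\operatorname{Bin}(R,\eta_v)$, where $\eta_v=v/R+(1-v/R)\rho^m$ and $R\eta_v\to v$. Given $(V,Z)$, we have $C'_\tau\sim\operatorname{Bin}(C',\tau)$. So $(V,C',C'_\tau)$ converges in total variation to $(V,C,C_\tau)$. Also $R_S/R\to\tau$ in probability.

*The posterior.* Conditionally on not being all ones, the law of a block does not depend on $v$. Therefore, as a function of $v$,
$$\mathbb P[V=v\mid Z_S]\ \propto\ \mathbb P[V=v]\,(R\eta_v)^{C'_\tau}(1-\eta_v)^{R_S-C'_\tau}\,\Lambda_v.$$
Here $\Lambda_v$ is the likelihood ratio of the partially observed blocks relative to independent Bernoulli$(\rho)$ bits.

Under that reference law, a block with $j\le m-1$ observed bits contributes a factor with mean $1$ and second moment $1+(v/R)^2(\rho^{-j}-1)$. So, uniformly in $S$,
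$$\operatorname{Var}\Lambda_v\le\exp\big(v^2/(R\rho^{m-1})\big)-1\longrightarrow0.$$
This also shows that the true law of the partial observations approaches the reference law in total variation. Hence every $\Lambda_v$ tends to $1$ in probability under the true law.

The posterior weights thus approach $\mathbb P[V=v]\,v^{C'_\tau}e^{-\tau v}$, which are those of the Poisson model. Since $\gamma$ is bounded,
$$\mathbb E_S\big\|\mathbb E[\gamma(V)\mid Z_S]-\hat\gamma_\tau(C'_\tau)\big\|\longrightarrow0.$$
The first quantity in Lemma 5 therefore tends to $b(2^{-m})$. The integrand in the second tends to $a(t^m)$. Dominated convergence and Lemma 6 complete the proof. ∎

## 7 Faster Approximation for Tree Ensembles

In this section we prove Theorem 5. As in the Banzhaf algorithm of [8], we collect leaf contributions at the nodes that test a feature.

Let $r_i$ be the function $r$ of Section 4 for feature $i$. By Lemma 2, $G_i=2\,|\mathbb E[f(X)r_i(X_i)]|$ for either direction of monotonicity. The expectation is linear in $f$, so it suffices to compute it for a single tree, which need not be monotone.

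Let $P[v]$ be the probability of reaching node $v$, and discard the nodes with $P[v]=0$. The path to $v$ restricts $x_i$ to an interval $[a,b)$, possibly unbounded. Put
$$e_v(i)=\mathbb P[X_i<a]-\mathbb P[X_i\ge b].$$
Recall that $r_i(u)=\mathbb E\operatorname{sgn}(u-X_i')$. Pairs with both points in $[a,b)$ cancel by symmetry, so $e_v(i)=\mathbb E[r_i(X_i)\mid X_i\in[a,b)]$. By independence,
$$\mathbb E[f(X)r_i(X_i)]=\sum_{\text{leaves }l}f(l)\,P[l]\,e_l(i).$$

The value $e_v(i)$ is zero at the root and changes only after a test of feature $i$. Let $p_v$ be the parent of $v$, and let $W(v)$ be the sum of $f(l)P[l]$ over the leaves in the subtree of $v$. Telescoping along each path gives
$$\mathbb E[f(X)r_i(X_i)]=\sum_{v:\ p_v\text{ tests }i}\big(e_v(i)-e_{p_v}(i)\big)\,W(v).$$

One depth-first traversal evaluates these sums for all features. It keeps $\mathbb P[X_i<a]$ and $\mathbb P[X_i<b]$ in an array indexed by $i$. One entry changes on each edge and is restored on return. This gives $P[v]$ and the required difference in constant time per node, while $W(v)$ is accumulated bottom-up. The array is initialized once for the whole ensemble, so the total cost is $O(TL+n)$. ∎

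By Theorem 1, the interval $[G_i/(1+\theta_i),\,G_i]$ contains both $\Phi_i$ and $B_i$. For a binary feature it is a single point.

## 8 Other Comparisons of Feature Importance

**Explanation methods for trees.** Lundberg et al. [12] gave polynomial-time algorithms for Shapley values of trees and used mean absolute values as a global summary. Faster algorithms for individual predictions appear in [8, 11, 18, 20]. TreeSweeper [17] computes expected permutation importance on a dataset. Theorem 5 assumes independence and monotonicity, and in return needs no pass over the data once the split probabilities are known.

**Model-agnostic methods.** Parr, Wilson and Hamrick [16] note that averaging Shapley values at a fixed feature value gives the centered partial dependence curve. They report close empirical agreement between the two resulting importances, which are our $\Phi_i$ and $M_i$. In general, their averaging identity gives only $M_i\le\Phi_i$. Section 4 supplies the converse up to a factor $1+\theta_i$ for monotone features.

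The first part of Lemma 1 is an $L_1$ analogue of Owen's bounds [15], which place variance-based Shapley importance between two Sobol' indices. Fourier formulas for attributions on the hypercube are developed in [1, 5]. Karakulev and Singh [7] prove sharp bounds on how variance-based importance changes with prediction error. None of these works bounds the ratio of the two global impacts for monotone models.

**Probabilistic tools.** The first identity in Lemma 2 is the classical covariance formula for Gini's mean difference [10], applied with the other features fixed. The operator $N_t$ is the usual noise operator [13]. Lemma 4 combines the block structure of the tribes function [2] with soft covering [6, 19]. The facts about positive dependence come from [3, 9], and partial dependence is due to Friedman [4].

## 9 Conclusions

The hypercube identity is the endpoint of a sharp inequality. For independent features, monotonicity keeps the Shapley impact within $50\%$ of the Banzhaf impact. The exact worst case depends only on the probability that the feature takes an interior value. Under positive dependence and the conditional set function, the lower bound $1/2$ survives for binary features, and no constant survives in general.

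Our extremal ensembles are large and deep, and we have not determined the optimal constants at a fixed depth. The optimal dependence on $k$ in Theorem 4 also remains open.
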